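# The First Darwiche–Pearl Postulate Restricts Learning Power

Claude

*Autonomous unpublished manuscript*

## Abstract

The first postulate of Darwiche and Pearl says that new information should not reorder the possibilities that agree with it. The standard revision operators satisfy it, including those that Kelly found to have maximal learning power. This paper shows that the postulate itself restricts learning when true data may arrive in any order. There is a problem on which a simple method makes at most two prediction errors, while every agent obeying the postulate makes unboundedly many, whatever its initial state. With continuum many experiments, every measurable agent obeying it can be made to err forever. In contrast, the basic revision rule and the other three postulates together cost at most a factor of two in errors.

## 1 Introduction

An agent who learns that some possibilities are false has a reason to demote them. She seems to have no reason to rearrange the ones that survive. This thought is the first postulate, C1, of Darwiche and Pearl [10]. It is common ground among operators that otherwise disagree sharply about how beliefs should change [7] [10] [11] [20] [22].

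Kelly [14] [15] proposed judging such operators by what they allow an agent to learn. He showed that those which demote refuted possibilities too little suffer from *inductive amnesia*: on some solvable problems, no initial state lets them both remember past outcomes and predict future ones. A larger demotion cures the defect. Later work has confirmed, in much wider settings, that conditioning and lexicographic revision can learn in the limit whatever is learnable from true data [4] [5], while minimal revision cannot [3] [5].

Kelly's experiments are performed in a fixed order, and he asked what happens when they are not. The main result of this paper is that a restriction then appears which no treatment of refuted possibilities can remove.

1. Some problem in Kelly's space of outcome streams can be predicted with two errors, but no agent satisfying C1 has any error bound on it. Choosing the initial state at random does not help (Proposition 2).
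2. The restriction survives random sampling. On problems predictable with two errors, the best agents satisfying the four postulates make $\Theta(\log T)$ expected errors in $T$ independent trials, in the worst case (Propositions 3 and 8).
3. With continuum many experiments, every measurable agent satisfying C1 errs infinitely often on some solvable problem. This holds even for yes/no outcomes. The axiom of choice provides a nonmeasurable agent that escapes (Propositions 4, 5 and 8).
4. C1 alone is responsible. The other three postulates, together with perfect memory, at most double the number of errors (Proposition 7).

I also answer Kelly's question for identification in the limit. When the order is arbitrary, the least sufficient boost is 2 for the Darwiche–Pearl ratchet and 3 for Spohn's operator (Propositions 6 and 9).

The closest precedents lie in the theory of mistake bounds [18]. Chase et al. [8] and Blondal et al. [6] use topological arguments to show that problems which are easy to predict can force a learner's hypotheses to be unstable. For finite Boolean classes, Zhang [23] obtains guarantees for fixed priority orders in terms of the optimal mistake bound. The device of outcomes that name the true hypothesis is due to Daniely and Shalev-Shwartz [9], and Pabbaraju [21] applies it to partial concept classes [2]. The main negative argument below combines that device with an elementary parity obstruction, which applies also to agents that forget or randomize.

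I begin with the postulates, the paradigm and the test problems. The negative results follow, and then the positive results that delimit them.

## 2 Postulates for Iterated Revision

Let $X$ be a set of *experiments* and $Y$ a set of *outcomes*. A *world* is a function from $X$ to $Y$. Kelly's outcome streams are the case $X=Y=\omega$. A *datum* is a proposition
$$[x,y]=\{w:w(x)=y\}.$$
A *history* $\tau$ is a finite, jointly satisfiable sequence of data, and $[\tau]$ is their intersection. Juxtaposition denotes concatenation.

A *revision agent* has a nonempty domain $D$ of worlds and assigns to each history $\tau$ a total preorder $\le_\tau$ on $D$. Lower worlds are more plausible. The order $\le$ assigned to the empty history is the *prior*. It need not be well founded. Write $\min_\tau(E)$ for the set of $\le_\tau$-least members of $E\cap D$, and $\min(E)$ when the order is the prior.

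The *belief state* is $B(\tau)=\min_\tau(D)$. Every revision agent obeys the AGM rule [1]:
$$B(\tau E)=\min{}_\tau(E)\quad\text{whenever the right side is nonempty.}$$

In their order-theoretic form, the postulates of [10] say the following, for all $w,w'\in D$.

- **C1.** If $w,w'\in E$, then $w\le_\tau w'$ iff $w\le_{\tau E}w'$.
- **C2.** If $w,w'\notin E$, then $w\le_\tau w'$ iff $w\le_{\tau E}w'$.
- **C3.** If $w\in E$, $w'\notin E$ and $w<_\tau w'$, then $w<_{\tau E}w'$.
- **C4.** If $w\in E$, $w'\notin E$ and $w\le_\tau w'$, then $w\le_{\tau E}w'$.

The natural operator $*_M$ [7] moves $\min_\tau(E)$ to the bottom. The lexicographic operator $*_L$ [20] [22] moves all of $E$ below its complement. Neither makes any other change.

The other operators studied by Kelly act on ordinal rankings $r$ with least value 0. Let $r(E)$ be the least rank in $E$, and let $r(w|E)=-r(E)+r(w)$. Each operator gives $w\in E$ the rank $r(w|E)$. For a *boost* $\alpha\ge1$, a world $w\notin E$ receives

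- $r(w|\neg E)+\alpha$ under Spohn's operator $*_{J,\alpha}$ [22];
- $r(w)+\alpha$ under the ratchet $*_{R,\alpha}$ [10];
- $\alpha$ under $*_{A,\alpha}$ [11] [14].

If $E$ misses the domain, leave the state unchanged. All these operators satisfy C1, and $*_M$, $*_L$ and $*_{R,\alpha}$ satisfy all four postulates.

## 3 A Paradigm without a Fixed Order

A *problem* $P$ is a set of worlds. A *presentation* of $e$ is a finite or infinite sequence of data true in $e$.

An agent *errs* on the datum $E$ after $\tau$ unless
$$\emptyset\ne B(\tau)\subseteq E.$$
As in Kelly's notion of predictive identification, declining to predict is not a success. For an agent whose belief state is always a single world, errors are exactly retractions.

By the AGM rule, a datum on which the agent does not err leaves its belief state unchanged. Thus, for nonempty $\rho$,
$$\text{if the agent makes no error on }\rho\text{ after }\tau,\text{ then }\emptyset\ne B(\tau)\subseteq[\rho].\tag{1}$$

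A *method* is any map $F$ from histories to worlds. It errs on $E$ after $\tau$ if $F(\tau)\notin E$. A method or agent *predicts* $P$ if it errs finitely often on every presentation of every member of $P$. It predicts $P$ *with $d$ errors* if it never errs more than $d$ times on such a presentation.

An agent *remembers the past* in $P$ if $\emptyset\ne B(\tau)\subseteq[\tau]$ for every history true in a member of $P$. For countable $X$, it *identifies $P$ in every order* if its belief state stabilizes to $\{e\}$ on every presentation of $e\in P$ that covers all experiments.

As in [14], the agent's domain and prior may be designed for the problem. In particular, the domain may contain worlds outside $P$.

## 4 Learning Checkerboards

Imagine a machine with $k$ dials and a lamp. Each dial has three settings, of which an unknown two are in its working range. While all dials stay in range, turning any one of them toggles the lamp. If a dial is out of range, the machine prints a code from which its design can be read off.

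Formally, let $X$ be the set of finitely supported sequences over $\mathbb Z_3$, identified with $\omega$ by ternary notation. Let $X_k$ consist of the sequences supported on coordinates $1,\dots,k$. Identify the data with outcome 0 or 1 with the elements of the group $X\times\mathbb Z_2$. Put
$$u_j=(j\text{th unit vector},\,1).$$
Adding $u_j$ turns dial $j$ and toggles the lamp. The element $u_j$ has order six, and $3u_j=(0,1)$. Hence **the data $g$ and $g+3u_j$ contradict one another**.

For $g\in X_k\times\mathbb Z_2$ and $\varepsilon\in\{-1,1\}^k$, define the *board*
$$K(g,\varepsilon)=\Big\{g+\sum_{j\in J}\varepsilon_ju_j:\ J\subseteq\{1,\dots,k\}\Big\}.$$
Its $2^k$ data concern distinct experiments. Let $e_{g,\varepsilon}$ satisfy these data and return, on every other experiment, a number greater than 1 that codes $(k,g,\varepsilon)$. Call this number its *name*. Let $Q^k$ be the finite set of these worlds, and put $Q^\omega=\bigcup_kQ^k$.

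Write $H$ for Hamming distance. Any two data $[x,b]$ and $[x',b']$ on one board satisfy
$$b'=b+H(x,x')\pmod 2.\tag{2}$$

**Proposition 1** *A computable method predicts $Q^\omega$ with two errors.*

*Proof.* Begin with the constant world 0. If a name has appeared, conjecture the world named. Otherwise, extrapolate the first datum to all experiments by (2). Only the first datum and the first appearance of a name can be errors. ∎

## 5 Negative Results

The first lemma is a version, for histories, of the reciprocity rule of nonmonotonic logic [17]. Call an agent *regular* in a problem if it satisfies C1 and, in addition, either satisfies C3 and C4 or remembers the past in that problem.

**Lemma 1** *Let $\rho,\rho'$ be histories true in members of the problem, with*
$$\emptyset\ne B(\rho)\subseteq[\rho'],\qquad \emptyset\ne B(\rho')\subseteq[\rho].$$
*Suppose either that the agent is regular, or that it satisfies C1 and both belief states lie in $[\rho]\cap[\rho']$. Then*
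$$B(\rho)=B(\rho')\subseteq[\rho]\cap[\rho'].$$

*Proof.* Take $w\in B(\rho)$ and $w'\in B(\rho')$. Since $w'$ satisfies every datum in $\rho$,
$$w'\le w\Rightarrow w'\le_\rho w,\qquad w'<w\Rightarrow w'<_\rho w.\tag{3}$$
This follows from C1, C3 and C4. It follows from C1 alone if $w\in[\rho]$, which covers the other cases.

Since $w$ is $\le_\rho$-least, (3) excludes $w'<w$. Symmetrically, $w<w'$ is excluded. So $w'\le w$, and (3) gives $w'\in B(\rho)$. Symmetrically, $w\in B(\rho')$. ∎

The main result now follows from the fact that three turns of a dial restore its setting but reverse the lamp.

**Proposition 2** *For each $k$ there is a probability distribution on finite presentations of members of $Q^k$ under which every agent satisfying C1 makes at least $k/6$ expected errors. For regular agents, there is such a distribution in which no datum is repeated.*

*Consequently, no agent satisfying C1 predicts $Q^\omega$ with a bounded number of errors.*

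*Proof.* Choose $g\in X_k\times\mathbb Z_2$ and $\varepsilon\in\{-1,1\}^k$ uniformly and independently. Let $\tau_0(g)$ consist of the single datum $g$. For regular agents, define
$$\tau_j(g)=\tau_{j-1}(g)\ \tau_{j-1}(g+\varepsilon_ju_j).\tag{4}$$
This history repeats no datum. For agents assumed only to satisfy C1, use instead
$$\tau_j(g)=\tau_{j-1}(g)\ \tau_{j-1}(g)\ \tau_{j-1}(g+\varepsilon_ju_j).\tag{5}$$
In either case $\tau_k(g)$ presents $e_{g,\varepsilon}$. Call the part of $\tau_j(g)$ that follows its initial segment $\tau_{j-1}(g)$ *phase $j$*. The phases are disjoint, so it suffices to show that each contains an error with probability at least $1/6$.

Fix $j$, $g$ and $\varepsilon_1,\dots,\varepsilon_{j-1}$. For $i\in\mathbb Z_6$, put
$$g_i=g+iu_j,\qquad \rho_i=\tau_{j-1}(g_i).$$
Regard the six histories as the vertices of a hexagon. A starting datum $g_i$ and a sign $\varepsilon_j$ determine one of its twelve directed edges. Call that edge *clean* if the corresponding phase $j$ contains no error.

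Suppose the edge between $\rho_i$ and $\rho_{i+1}$ is clean in both directions. By (1), the belief state at each end is nonempty and entails the history at the other end. Under (5) it entails its own history as well. Lemma 1 therefore gives
$$\emptyset\ne B(\rho_i)=B(\rho_{i+1})\subseteq[\rho_i]\cap[\rho_{i+1}].$$

If this held for three consecutive edges, some world would satisfy both $g_i$ and $g_{i+3}$, which are contradictory. So each half of the hexagon contains a directed edge that is not clean. At least two of the twelve choices thus produce an error in phase $j$.

The distribution of $g$ is invariant under translation by $u_j$, and $\varepsilon_j$ is an independent fair sign. Averaging gives the probability $1/6$. ∎

The distributions do not depend on the agent. The bound therefore also holds when the prior, or the operator itself, is chosen at random.

Repetition is unnecessary for $*_{J,\alpha}$ too. On a datum on which it errs, $r(\neg E)=0$, so it agrees with the ratchet. The agent that applies $*_{J,\alpha}$ only to such data is therefore regular. Apply Proposition 2 to that agent, and keep just the data on which it errs.

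Two errors is the exact breaking point. Suppose $F$ predicts $P$ with one error, and let $w$ be its initial conjecture. If a datum $E$ is false in $w$ and true in $e\in P$, then $F(E)=e$. Hence $*_L$ predicts $P$ with one error from the prior that puts $w$ first and the rest of $P$ second.

One might suspect that the carefully arranged order (4) is to blame. But errors accumulate even when the data are drawn independently and uniformly from the true board.

**Proposition 3** *Let $T=2^n$ and $k\ge8^T$. Choose a member of $Q^k$ uniformly, and draw $T$ data independently and uniformly from its board. Every regular agent makes at least $n/13$ expected errors.*

*Proof.* It suffices to show, for $t=1,2,4,\dots,T/2$, that trials $t+1,\dots,2t$ contain an error with probability at least $1/13$.

Let $\mu_s$ be the distribution on $\mathbb Z_3^s$ obtained by choosing a two-element subset of $\mathbb Z_3$ uniformly and drawing $s$ entries independently and uniformly from it. In $s$ trials, the settings of each dial have distribution $\mu_s$, independently across dials. The first outcome is an independent fair bit, and (2) determines the others.

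Divide a string of length $3t$ into three blocks of length $t$. Among the strings whose blocks are all constant, three use one symbol, eighteen use two, and six use three. Each of the eighteen has $\mu_{3t}$-mass $m=8^{-t}/3$. Remove this mass, and add $2m$ to each of the other nine. Call the resulting distribution $\nu$.

For any two blocks, each specified pair of constant values has lost mass $2m$ and gained mass $2m$. So any two blocks still have joint distribution $\mu_{2t}$. But under $\nu$, the first entries of the three blocks are all different with probability
$$p=12m=4\cdot8^{-t}.$$

Draw the settings of the $k$ dials independently from $\nu$. This yields blocks $0,1,2$ of $t$ experiments each. Let block 3 repeat block 0, and let $x_i$ be the first experiment in block $i$. Choose an independent fair bit $b_0$, and put
$$b_{i+1}=b_i+H(x_i,x_{i+1})\pmod2.$$
Let $\rho_i$ assign to each experiment $x$ of block $i$ the outcome $b_i+H(x_i,x)$ modulo 2.

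In any two blocks, each dial takes at most two settings, so (2) holds throughout $\rho_i\rho_{i+1}$. Hence each of the six histories
$$\rho_i\rho_{i+1},\qquad\rho_{i+1}\rho_i\qquad(i=0,1,2)$$
is distributed as the first $2t$ trials.

A dial contributes an odd amount to $H(x_0,x_1)+H(x_1,x_2)+H(x_2,x_0)$ exactly when its three settings are all different. Therefore
$$\Pr(b_3\ne b_0)=\frac{1-(1-2p)^k}{2}\ge\frac{1-\exp(-8)}{2}>\frac6{13}.$$

When $b_3\ne b_0$, the histories $\rho_0$ and $\rho_3$ contradict one another. One of the six histories must then contain an error in its second half. Otherwise (1) and Lemma 1 would give
$$\emptyset\ne B(\rho_0)=B(\rho_3)\subseteq[\rho_0]\cap[\rho_3].$$
The six error events have equal probability, so each has probability greater than $1/13$. ∎

A countable problem can always be predicted with finitely many errors by enumerating its members. With continuum many experiments, even this can fail.

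Let $X$ and $Y$ be standard Borel spaces. Write $\tau\preceq\tau'$ if for every $w'\in D\cap[\tau']$ there is a $w\in D\cap[\tau]$ with $w\le w'$. Call an agent *measurable* if this relation, and the set of histories that end in an error, are universally measurable.

Define $Q^\infty$ as in Section 4, but with $X=\mathbb Z_3^\omega$, with $\varepsilon$ an infinite sequence, and with $J$ ranging over finite sets. The name of $(g,\varepsilon)$ is a Borel code by a real number greater than 1.

**Proposition 4** *A method with Borel predictions predicts $Q^\infty$ with two errors. Every measurable agent satisfying C1 errs infinitely often on some presentation of a member of $Q^\infty$. If the agent is regular, no datum need be repeated.*

*Proof.* Use the method of Proposition 1, predicting 0 where the distance in (2) is infinite.

For the negative part, choose $g$ and $\varepsilon$ from the uniform product measures, and continue (4) or (5) forever. The hexagon argument shows that each phase contains an error with probability at least $1/6$. So for each $n$, some phase after the $n$th contains an error with probability at least $1/6$. These events decrease with $n$, and their intersection has probability at least $1/6$. ∎

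Thus every measurable agent satisfying C1 that remembers the past fails to predict the future. This failure does not depend on outcomes that name the truth.

In the *list problem*, a number $\xi\in[0,1]$ is hidden. An experiment is a list $x\in[0,1]^\omega$. The world $e_\xi$ returns 1 if $\xi$ occurs in the list, and 0 otherwise. There is an evident method with Borel predictions. It predicts 0 until the first positive list $x$ appears, and thereafter conjectures $e_{x(i)}$ for the least $i$ consistent with the data. It errs finitely often.

**Lemma 2** *Suppose an agent satisfies C1 and predicts $P$. Let $S$ be a nonempty set of data true in some member of $P$. Every history drawn from $S$ extends within $S$ to a history $\tau$ such that*
$$B(\tau)=\min([\tau])=\min\Big(\bigcap S\Big)\ne\emptyset.$$

*Proof.* Keep appending members of $S$ on which the agent errs. This must stop, and then $\emptyset\ne B(\tau)\subseteq\bigcap S\subseteq[\tau]$. By C1, $\le_\tau$ agrees with the prior on $[\tau]$. ∎

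**Proposition 5** *No measurable agent satisfying C1 predicts the list problem.*

*Proof.* Suppose one does. Let $x$ be a list without repetitions. For an infinite computable $I\subseteq\omega$, let $S_x(I)$ consist of the following data, where $f:\omega\to\omega$ ranges over the total computable functions:

- $[x\circ f,1]$, if the range of $f$ includes $I$;
- $[x\circ f,0]$, if the range of $f$ is disjoint from $I$.

These data are true in $e_{x(i)}$ for every $i\in I$. By Lemma 2, the set
$$M_x(I)=\min\Big(\bigcap S_x(I)\Big)$$
is nonempty. Write $I\preceq_xI'$ if its members are at least as plausible in the prior as those of $M_x(I')$.

Again by Lemma 2, $I\preceq_xI'$ holds exactly when, for every history $\tau$ from $S_x(I)$, there is a history $\tau'$ from $S_x(I')$ with $\tau\preceq\tau'$. These quantifiers range over countably many Borel functions of $x$. So the comparison is measurable in $x$.

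Choose the entries of $x$ independently and uniformly. For every computable permutation $\gamma$,
$$S_{x\circ\gamma}(I)=S_x(\gamma I).\tag{6}$$
Partition $\omega$ into infinite computable sets $I,I',I''$, and use their increasing enumerations to view $x$ as an i.i.d. sequence of triples. By (6), the event $I\preceq_xI'$ is invariant under finite permutations of the triples. The Hewitt–Savage law [13] says that such an event has probability 0 or 1.

Exchanging $I$ and $I'$ shows that the reverse comparison has the same probability. At least one of the two comparisons always holds, so both hold almost surely. Fix a list $x$ without repetitions for which both hold for every such partition.

For $n\ge1$, let $I_n$ be the set of multiples of $2^n$, and let $N_n=I_n\setminus I_{n+1}$. Both sets are tied under $\preceq_x$ with $\{i:i\equiv1\pmod4\}$, so they are tied with one another. Since $S_x(I_n)\subseteq S_x(N_n)$, it follows that
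$$\emptyset\ne M_x(N_n)\subseteq M_x(I_n).$$

Let $f$ computably enumerate $I_{n+1}$. The datum $[x\circ f,1]$ belongs to $S_x(I_{n+1})$ and is false throughout $M_x(N_n)$. So an agent with belief state $M_x(I_n)$ errs on it.

The sets $S_x(I_n)$ increase with $n$, and all their data are true in $e_{x(0)}$. For each $n$ in turn, use Lemma 2 to bring the belief state to $M_x(I_n)$, and then present the datum just described. The agent errs infinitely often, a contradiction. ∎

The last negative result concerns identification. Kelly's problem $G^n(z)$ consists of the Boolean streams that begin with 0 and change value at most $n$ times. He shows that, in the fixed order, $*_{J,1}$ and $*_{R,1}$ cannot identify $G^2(z)$, whereas $*_{J,2}$ can identify $\bigcup_nG^n(z)$ [14, Propositions 1, 2 and 6]. The latter success depends on the order.

**Proposition 6** *No prior enables $*_{J,2}$ to identify $G^4(z)$ in every order.*

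*Proof.* Suppose one does. Present $z=0^\omega$ in increasing order until the belief state is $\{z\}$, at a stage $n\ge1$. Continue with $u=0^n1^\omega$ until it is $\{u\}$, at a stage $n'>n$. Call the current ranking $r$. The rank $r(z)$ is finite, since each revision raised it by at most 2.

Continue with $e=0^n1^{n'-n}0^\omega$ until the belief state is $\{e\}$, at a stage $m>n'$. These last data are true in $z$, so each lowers the unrefuted worlds by a finite amount. Hence $r(e)$ is finite.

Let $e'$ differ from $e$ only at the unobserved experiment $m$. It belongs to $G^4(z)$, and hence to the agent's domain. By C1, $r(e')>r(e)$.

Now return to stage $n'$ and present $E=[m,1]$. The belief state is $\{u\}$, so $r(E)=0$ and $r(\neg E)\ge1$. The new rank of $e$ is at most $r(e)+1\le r(e')$, and the rank of $e'$ is unchanged.

Present each remaining outcome of $e'$ once. All are true in $e$, so $e$ remains at least as plausible as $e'$. The belief state never becomes $\{e'\}$. ∎

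## 6 Positive Results

The restrictions in Propositions 2–5 disappear when C1 is dropped. Some care is needed, because the AGM rule does not let an agent abandon an unrefuted belief. The remedy is to keep the preferred conjecture in second place.

**Proposition 7** *For every method $F$ there is a revision agent that satisfies C2, C3 and C4, remembers the past, and predicts every problem that $F$ predicts. If $F$ predicts $P$ with $d$ errors, the agent does so with $2d$ errors.*

*Proof.* Maintain a subsequence $\sigma_\tau$ of the history, initially empty. Let $a_\tau$ be $F(\sigma_\tau)$ overwritten with the data in $\tau$. Put
$$\sigma_{\tau E}=\begin{cases}\sigma_\tau&\text{if }a_\tau\in E,\\ \sigma_\tau E&\text{otherwise.}\end{cases}$$
In the first case $a_{\tau E}=a_\tau$. In the second, $E$ concerns a new experiment and $F(\sigma_\tau)\notin E$. Thus $F$ errs on every entry of $\sigma_\tau$.

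The agent's domain is the set of all worlds. Its belief state is a singleton $\{w_\tau\}\subseteq[\tau]$, and initially $w_\tau=a_\tau$. The worlds in $[\tau]$ occupy the lowest levels, each going to the first of the following that applies:

1. $w_\tau$;
2. $a_\tau$;
3. the worlds differing from $a_\tau$ at exactly one experiment;
4. the rest of $[\tau]$.

If the last datum was $E$, the next level is $E\setminus[\tau]$. Above it come the worlds outside $E$, in their previous order. This ensures C2, C3 and C4.

For any datum $E$ consistent with $\tau$, the set $\min_\tau(E)$ has exactly one member. It is $w_\tau$, or else $a_\tau$, or else $a_\tau$ corrected to satisfy $E$. Let this member be $w_{\tau E}$. Then the AGM rule holds and the agent remembers the past.

An error that does not lengthen $\sigma$ makes $w=a$. This equality holds initially, and once established it persists until $\sigma$ lengthens. While it holds, every error lengthens $\sigma$. Hence the number of errors on $\tau$ is at most twice the length of $\sigma_\tau$. ∎

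Propositions 1, 2 and 7 give the following classification.

**Corollary** *Let $\Gamma\subseteq\{\mathrm{C1},\mathrm{C2},\mathrm{C3},\mathrm{C4}\}$. Revision agents satisfying $\Gamma$ can predict with bounded error every problem that is predictable with bounded error if and only if $\mathrm{C1}\notin\Gamma$.*

The next result shows that the qualifications in Section 5 are needed. Its proof combines the sorting of a learner's mistakes, as in Zhivotovskiy [24], with a Kleene–Brouwer ordering, as used by Lu [19]. Here the ordering is realized as a prior on worlds. Compare also the predictor of Hardin and Taylor [12] and, for data in a fixed order, [16].

**Proposition 8** *Suppose a method predicts $P$, and fix a well-ordering of $X$. There is a prior from which $*_L$ remembers the past and predicts $P$. If the method predicts $P$ with $d$ errors, then this agent*

1. *makes at most $d$ errors when experiments arrive in increasing order;*
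2. *makes at most $d(1+\ln T)$ expected errors in $T$ independent, identically distributed experiments on any member of $P$, when $X$ is countable.*

*Proof.* Let $F$ be the method. A *record* is a history with strictly increasing experiments on every entry of which $F$ errs. For a record $\sigma$, let $w_\sigma$ satisfy its entries, and at every other experiment put
$$w_\sigma(x)=F(\sigma_{<x})(x),$$
where $\sigma_{<x}$ consists of the entries before $x$. Distinct records give distinct worlds, as one sees at the least experiment where they differ.

Order the records by their first differing entry. A missing entry ranks lowest, and an entry with a later experiment ranks below one with an earlier experiment. Entries with the same experiment are compared by a fixed linear order on outcomes. Use the resulting order on the worlds $w_\sigma$ as the prior.

Given a finite satisfiable set $S$ of data, read it in increasing order. Keep each datum on which $F$ errs after those already kept. This produces a record $\sigma(S)$ whose world satisfies $S$.

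No lower record has this property. If $\sigma$ is lower, then at their first difference $\sigma(S)$ has an entry $[x,y]\in S$. At $x$, the world $w_\sigma$ has either a different recorded outcome or the prediction that $[x,y]$ refuted. So after receiving $S$, the lexicographic agent believes exactly $w_{\sigma(S)}$.

Each error strictly raises this record. Suppose there were infinitely many errors on a presentation of $e\in P$. Once the first $j-1$ entries have stabilized, a $j$th entry must appear. Its experiment can then only decrease, so it stabilizes too, and its outcome is fixed by $e$. The limiting entries form an infinite presentation of $e$ on which $F$ always errs. This is impossible.

Now suppose $F$ makes at most $d$ errors, so records true in members of $P$ have length at most $d$. If experiments arrive in increasing order, each error appends an entry. This proves 1.

In any order, the $t$th datum can be an error only if it occurs once among the first $t$ data and belongs to their record. At most $d$ of those data have this property. For i.i.d. experiments, symmetry bounds the error probability by $d/t$. Summing proves 2. ∎

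So the logarithm in Proposition 3 is optimal, and measurability cannot be omitted from Propositions 4 and 5.

Finally, small boosts still suffice for identification. The proof adapts Kelly's use of Hamming distance as a ranking.

**Proposition 9** *Let $\alpha\geq1$ be finite. The operator $*_{R,\alpha}$ can identify every countable $P\subseteq\omega^\omega$ in every order iff $\alpha\ge2$. The operator $*_{J,\alpha}$ can do so iff $\alpha\ge3$.*

*Proof.* Necessity follows from Proposition 6 and the results of Kelly quoted before it.

For sufficiency, enumerate $P$ as $e_0,e_1,\dots$. On the finite variants of these streams put
$$r(w)=\min_i\big(i+H(w,e_i)\big).$$
Changing one outcome changes $r$ by at most 1.

Along a presentation of $e\in P$, the current ranking is, up to an additive constant,
$$r(w)+\sum_{x\text{ observed}}c_x\,\mathbf 1[w(x)\ne e(x)],\qquad c_x\ge2.\tag{7}$$
Indeed, revision by $E=[x,e(x)]$ changes only $c_x$ and the constant. The ratchet increases $c_x$ by at least $\alpha$. For Spohn's operator, let $f$ be (7) without its $x$-term. Changing the outcome at $x$ changes $f$ by at most 1, so the new coefficient satisfies
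$$\alpha=c_x+\min_{\neg E}f-\min_Ef\le c_x+1.$$
This proves (7) by induction.

By (7), correcting an observed outcome strictly lowers a world's rank. So the believed worlds are the $r$-least ones satisfying all the data. They are the streams $e_i$, overwritten with the data, for those $i$ that minimize
$$i+\#\{x\text{ observed}:e_i(x)\ne e(x)\}.$$
If $e=e_j$, only indices $i\le j$ can compete. Each such $e_i$ that differs from $e$ infinitely often is eventually excluded. Each of the others eventually becomes $e$ when overwritten. ∎

## 7 Discussion

Kelly located inductive amnesia in the way an operator treats refuted possibilities. The results above locate a second restriction in the way it treats unrefuted ones.

On a checkerboard, any single observation suggests a rule that is correct throughout the machine's working range. Different observations suggest different rules, which disagree only outside that range. A learner should take the rule suggested by whichever observation came first and keep it. Under C1, the choice among surviving rules must instead follow an ordering fixed in advance, and the hexagon shows that no such ordering keeps the choice stable.

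Learning power therefore bears on the postulates as well as on the parameters of particular operators. An agent that needs a bound on its errors must sometimes let the order of its evidence influence the relative plausibility of worlds that fit all of that evidence. It can do so while retaining the AGM rule, the other three postulates, and its memory.

Several questions remain. The checkerboards use unboundedly many outcomes, so Proposition 2 says nothing about a fixed finite alphabet. Is there a structural characterization of the problems on which C1 permits an error bound? Can a finite boost achieve a bound whenever lexicographic revision can? And is the factor two in Proposition 7 the true cost of the AGM rule?
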